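# On the Efficiency of Fisher's Discriminant Direction in Elliptical Models: an Exact Law for Known Centroids and Its Asymptotic Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency of Fisher's sample direction is the fraction it retains of the squared Mahalanobis distance between two elliptical groups. For known centroids and a common dispersion matrix estimated from $n$ independent observations in dimension $p$, its distribution is determined exactly, through a transform, for every radial density and all $n\ge p\ge 2$. No moments are required. Its mean is $1/p+(1-1/p)E[\kappa(Y)]$, where $Y$ is a beta variable and $\kappa$ is the elasticity of one minus a univariate Laplace transform. For two equally likely groups with estimated centroids, the asymptotic error of linear discriminant analysis is then described in fixed dimension under a first moment, and in growing dimension, with $p/n$ bounded away from one, for all scale mixtures of normals. In particular, for Student's $t_\nu$ groups with $1<\nu<2$ and fixed $p$, the expected efficiency tends to $\nu/2+(1-\nu/2)/p$.

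AMS subject classification: 62H30, 62H10.

Key words and phrases: conditional probability of misclassification, exact distribution, infinite variance, inverse location regression models, Reed–Mallett–Brennan rule.

## 1. INTRODUCTION

Consider a pair $(\mathbf x,\mathbf g)$, where $\mathbf x$ is a vector of $p\ge2$ features and the label $\mathbf g$ takes the values 1 and 2 with equal probabilities. Suppose that

$$\mathbf x\mid \mathbf g=i\ \overset{D}{=}\ \boldsymbol\mu_i+\boldsymbol\Sigma^{1/2}\mathbf u ,\tag{1}$$

where $\boldsymbol\Sigma$ is positive definite (p.d.) and $\mathbf u=(u_1,\dots,u_p)'$ is independent of $\mathbf g$ with a spherical density $g(\mathbf u'\mathbf u)$. Let $F$ be the distribution function of $u_1$, and let $\Delta^2=(\boldsymbol\mu_1-\boldsymbol\mu_2)'\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2)>0$. For decreasing $g(.)$ the Bayes error is $L^*=F(-\Delta/2)$.

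A sample of $n$ i.i.d. copies $(\mathbf x_j,\mathbf g_j)$ of the pair provides class centroids $\overline{\mathbf x}_i$ and a pooled dispersion matrix $\widehat{\boldsymbol\Sigma}$. *Linear discriminant analysis* (LDA) computes the direction $\widehat{\boldsymbol\Sigma}^{-1}(\overline{\mathbf x}_1-\overline{\mathbf x}_2)$ of Fisher (1936) and separates the groups by the hyperplane orthogonal to it through $(\overline{\mathbf x}_1+\overline{\mathbf x}_2)/2$. Write $L_n$ for its probability of misclassification given the sample.

Velilla and Hernández (2002, theorem 1) prove that $L_n\to L^*$ almost surely when $g(.)$ is positive, continuous and strictly decreasing and second moments exist. Their examples are the normal, the contaminated normal and Student's $t_\nu$ with $\nu>2$. The rule never uses $g(.)$, and their conclusion is the same for all these families. This raises the following question: *for a given $n$ and $p$, how does the separation achieved by Fisher's direction depend on $g(.)$?*

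This paper shows that, when the centroids are known, the question has an exact answer for every $g(.)$. The answer also governs the asymptotic behavior of LDA itself. Section 2 defines the efficiency and reviews earlier work. Section 3 obtains the exact law, and section 4 applies it to the three families above. Section 5 treats estimated centroids. Section 6 contains final comments and section 7 the auxiliary proofs.

## 2. BACKGROUND AND MOTIVATION

The *efficiency* of a direction $\mathbf a\neq\mathbf 0$ is its value of Fisher's population criterion, relative to the maximum:

$$\rho(\mathbf a)=\frac{[\mathbf a'(\boldsymbol\mu_1-\boldsymbol\mu_2)]^2}{\Delta^2\,\mathbf a'\boldsymbol\Sigma\mathbf a}\in[0,1].$$

Let $\widehat\rho_n$ be the efficiency of the LDA direction. Let $\rho_n$ be the efficiency of its version with known centroids,

$$\Big[\sum_{j=1}^n(\mathbf x_j-\boldsymbol\mu_{\mathbf g_j})(\mathbf x_j-\boldsymbol\mu_{\mathbf g_j})'\Big]^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_2).$$

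The rule that uses this direction and the midpoint $(\boldsymbol\mu_1+\boldsymbol\mu_2)/2$ has conditional error exactly $F(-\Delta\sqrt{\rho_n}/2)$.

All these quantities are affine invariant. It is therefore assumed from now on that $\boldsymbol\Sigma=\mathbf I_p$ and $\boldsymbol\mu_1=-\boldsymbol\mu_2=\Delta\mathbf e/2$, with $\|\mathbf e\|=1$. The errors $\mathbf u_j=\mathbf x_j-\boldsymbol\mu_{\mathbf g_j}$ are i.i.d. copies of $\mathbf u$. For $n\ge p$ the matrix $\mathbf S=\sum_j\mathbf u_j\mathbf u_j'$ is p.d. with probability one, and

$$\rho_n=\frac{(\mathbf e'\mathbf A\mathbf e)^2}{\mathbf e'\mathbf A^2\mathbf e},\qquad \mathbf A=\mathbf S^{-1}.\tag{2}$$

The law of $\mathbf S$ is invariant under orthogonal conjugation, so the law of $\rho_n$ does not depend on $\mathbf e$.

For normal data, $\rho_n$ has a $\mathrm{Beta}((n-p+2)/2,(p-1)/2)$ distribution, with mean $(n-p+2)/(n+1)$. This is the real form of the rule of Reed, Mallett and Brennan (1974); see Khatri and Rao (1987). Results of this type extend to data matrices that are jointly elliptical (Richmond 1996), but outside the normal case the rows of such matrices are dependent.

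For independent elliptical observations $\mathbf S$ is not a scaled Wishart matrix, and the existing work is mainly asymptotic. Wakaki (1994) gives expansions in fixed dimension under moment conditions. El Karoui (2013) and El Karoui and Kösters (2011) study scale mixtures when $p/n$ has a positive limit, the latter with an application to LDA. In the same regime, Adomaityte, Sicuro and Vivo (2023) use the replica method to compute the error of linear classifiers, allowing infinite variance.

Closely related losses appear in portfolio theory. Kan and Lassance (2025) show that fat tails worsen them; their finite sample expressions involve expectations of functions of random matrices. Fonseca (2026) studies convergence rates for tail indices between two and four. For infinite variance, it is known since Kanter and Steiger (1974) that least squares coefficients need not converge to a constant.

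No counterpart of the beta law for general independent elliptical observations seems to be available. The one obtained below uses the bivariate marginal of $\mathbf u$, whatever the value of $p$. Put

$$T=\frac{u_1^2+u_2^2}{2},\qquad \psi(r)=1-E(e^{-rT}).$$

The function $\psi$ is a smooth, concave, increasing bijection from $(0,\infty)$ onto $(0,1)$. Denote its inverse by $r(y)$ and define, for $0<y<1$ and $r=r(y)$,

$$\kappa(y)=\frac{r\psi'(r)}{\psi(r)},\qquad \kappa_j(y)=\frac{E[(rT)^je^{-rT}]}{y},\quad j\ge1 .\tag{3}$$

Thus $\kappa=\kappa_1$, and $r^j\psi^{(j)}(r)=(-1)^{j-1}y\kappa_j(y)$. The identity $\sum_{j\ge1}\kappa_j/j!=1$, the Cauchy–Schwarz inequality and differentiation give, respectively,

$$0<\kappa_j<j!,\qquad \kappa_2^2\le\kappa\kappa_3,\qquad y\kappa\,\kappa_j'=(j-\kappa)\kappa_j-\kappa_{j+1}.\tag{4}$$

In particular $|y(\kappa^2)'|=2|\kappa(1-\kappa)-\kappa_2|\le4$, so that

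$$|\kappa^2(y_1)-\kappa^2(y_2)|\le4\,|\log(y_1/y_2)|.\tag{5}$$

## 3. EXACT DISTRIBUTION OF THE EFFICIENCY

In this section $n\ge p\ge2$ and the spherical density of $\mathbf u$ is arbitrary. Throughout the paper, $Y$ is a $\mathrm{Beta}(p,n-p+1)$ variable. Its density is $c_{n,p}\,y^{p-1}(1-y)^{n-p}$, where $c_{n,p}=n!/[(p-1)!(n-p)!]$.

### 3.1 The law of $\rho_n$

For $|\delta|<1$ and $r>0$, put $T_\delta=[(1+\delta)u_1^2+(1-\delta)u_2^2]/2$ and

$$\psi_\delta(r)=1-E(e^{-rT_\delta}),\qquad m_l(r,\delta)=E(u_l^2e^{-rT_\delta}),\quad l=1,\dots,p.$$

Let $C=\cos\omega$, where $\omega$ is uniform on $(0,2\pi)$. Appendix 7.1 shows that these functions are finite and depend only on $\psi$:

$$\begin{aligned}
\psi_\delta(r)&=E[\psi(r+r\delta C)],& m_1&=E[(1+C)\psi'(r+r\delta C)],\\
m_l&=E\Big[\frac{\psi(r+r\delta C)}{r+r\delta C}\Big]\quad(l\ge3),\qquad& m_2&=E[(1-C)\psi'(r+r\delta C)].
\end{aligned}\tag{6}$$

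Define finally

$$q(r,\delta)=c_{n,p}\,r^{p-1}[1-\psi_\delta(r)]^{n-p}\prod_{l=1}^pm_l(r,\delta),\qquad h(\delta)=\int_0^\infty q(r,\delta)\,dr .\tag{7}$$

**Theorem 1** *Under model (1), for $n\ge p\ge2$ and $0\le w<1$,*

$$(1-w)^{(p-1)/2}\,E\big\{[1-w(1-\rho_n)]^{-p/2}\big\}=\frac{p-1}{2}\int_w^1(1-v)^{(p-3)/2}\,h(\sqrt v)\,dv .\tag{8}$$

*This identity determines the distribution of $\rho_n$.*

**Proof.** Take standard normal vectors $\mathbf z_1,\mathbf z_2$ in $\mathbb R^p$, independent of each other and of the data, and form the $p\times2$ matrix $\mathbf X=\mathbf A^{1/2}(\mathbf z_1\mid\mathbf z_2)$. Write the eigenvalues of $\mathbf X'\mathbf X$ as $R(1+D)$ and $R(1-D)$, with $R>0$ and $0\le D<1$. It will be shown that both sides of (8) equal $P(D^2>w)$.

*The right hand side.* Given $\mathbf S$, the density of $\mathbf X$ is $(2\pi)^{-p}|\mathbf S|\exp[-tr(\mathbf X'\mathbf S\mathbf X)/2]$. By the singular value decomposition and the invariance of $\mathbf S$, the unconditional density at a matrix with $(R,D)=(r,\delta)$ is $(2\pi)^{-p}J(r,\delta)$, where

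$$J(r,\delta)=E\big\{|\mathbf S|\exp[-r(S_++\delta S_-)]\big\},\qquad S_\pm=(S_{11}\pm S_{22})/2 .\tag{9}$$

Here $S_++\delta S_-=\sum_jT_{\delta,j}$, where $T_{\delta,j}$ is $T_\delta$ evaluated at $\mathbf u_j$. Put $\mathbf v_j=\mathbf u_j\exp(-rT_{\delta,j}/2)$. By (6) and sign symmetry, these vectors are square integrable with $E(\mathbf v_j\mathbf v_j')=diag(m_1,\dots,m_p)$. The Cauchy–Binet formula for $|\mathbf S|$ and independence give

$$J(r,\delta)=\binom np[1-\psi_\delta(r)]^{n-p}\,E\big[\det(\mathbf v_1\mid\dots\mid\mathbf v_p)^2\big].$$

Expanding both determinants, the last expectation is $p!\,|E(\mathbf v_1\mathbf v_1')|=p!\prod_lm_l$. Therefore

$$r^{p-1}J(r,\delta)/(p-1)!=q(r,\delta).\tag{10}$$

If $\mathbf X$ had independent standard normal entries, its density would be $(2\pi)^{-p}e^{-r}$. The eigenvalues $l_1>l_2$ of $\mathbf X'\mathbf X$ would then have density proportional to $(l_1l_2)^{(p-3)/2}(l_1-l_2)e^{-(l_1+l_2)/2}$ (Muirhead 1982, sec. 3.2). Equivalently, $R$ and $D^2$ would be independent $\mathrm{Gamma}(p)$ and $\mathrm{Beta}(1,(p-1)/2)$ variables. Multiplying by the likelihood ratio $e^rJ(r,\delta)$ and using (10), the actual density of $(R,D^2)$ at $(r,w)$ is

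$$\frac{p-1}{2}(1-w)^{(p-3)/2}\,q(r,\sqrt w).\tag{11}$$

Hence $P(D^2>w)$ is the right hand side of (8).

*The left hand side.* Consider the ratio

$$V=\frac{\mathbf z_1'\mathbf A\mathbf z_1-\mathbf z_2'\mathbf A\mathbf z_2}{\mathbf z_1'\mathbf A\mathbf z_1+\mathbf z_2'\mathbf A\mathbf z_2}.$$

Multiplying $\mathbf X$ on the right by an independent uniform rotation changes neither its law nor $D$. It follows that $V\overset D=DC$, with $C$ independent of $D$.

For a second description of $V$, fix $0<v<1$ and put $\mathbf z_\pm=(\sqrt{1-v}\,\mathbf z_1\pm\sqrt{1+v}\,\mathbf z_2)/\sqrt2$. These are standard normal vectors with cross covariance $-v\mathbf I_p$. Thus $\mathbf z_-=-v\mathbf z_++\sqrt{1-v^2}\,\mathbf z_0$, where $\mathbf z_0$ is standard normal and independent of $(\mathbf z_+,\mathbf S)$. The event $\{V>v\}$ is $\{\mathbf z_+'\mathbf A\mathbf z_->0\}$, that is,

$$\frac{\mathbf z_+'\mathbf A\mathbf z_0}{\|\mathbf A\mathbf z_+\|}>\frac{v}{\sqrt{1-v^2}}\ \frac{\mathbf z_+'\mathbf A\mathbf z_+}{\|\mathbf A\mathbf z_+\|}.$$

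The left member is a standard normal variable $N$, independent of $(\mathbf z_+,\mathbf S)$. The square of the last ratio is $\|\mathbf z_+\|^2$ times expression (2) evaluated at $\mathbf e=\mathbf z_+/\|\mathbf z_+\|$. That expression has the law of $\rho_n$ and is independent of $\|\mathbf z_+\|^2\sim\chi_p^2$. Since $V$ and $N$ are symmetric and $N^2\overset D=\chi_2^2C^2$,

$$\frac{V^2}{1-V^2}\overset D=\frac{N^2}{\rho_n\chi_p^2}\overset D=\frac{\chi_2^2}{\rho_n\chi_p^2}\,C^2 ,\tag{12}$$

with independent factors in each expression.

For any $Q\ge0$ independent of $C$ and any $x>0$, the substitution $t=x/\cos^2\omega$ gives

$$P(QC^2>x)=\frac1\pi\int_x^\infty P(Q>t)\,\frac{\sqrt x}{t\sqrt{t-x}}\,dt .\tag{13}$$

Apply (13) to $Q=\chi_2^2/(\rho_n\chi_p^2)$, for which $P(Q>t)=E[(1+t\rho_n)^{-p/2}]$, and substitute $x=s/(1-s)$ and $t=w/(1-w)$. By (12), for $0<s<1$,

$$P(V^2>s)=\frac1\pi\int_s^1\Lambda(w)\frac{\sqrt s}{w\sqrt{w-s}}\,dw,\qquad \Lambda(w)=\frac{1}{\sqrt{1-w}}\,E\Big[\Big(1+\frac{w\rho_n}{1-w}\Big)^{-p/2}\Big].\tag{14}$$

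The function $\Lambda(w)$ is the left hand side of (8). Applying (13) instead to $Q=D^2$ gives the same formula for $P(V^2>s)$, with $P(D^2>w)$ in place of $\Lambda(w)$.

Multiply both formulas by $[s(s-b)]^{-1/2}$ and integrate over $b<s<1$. Since $\int_b^w[(w-s)(s-b)]^{-1/2}ds=\pi$, Tonelli's theorem yields

$$\int_b^1\Lambda(w)\frac{dw}w=\int_b^1P(D^2>w)\frac{dw}w,\qquad 0<b<1.$$

By right continuity, $\Lambda(w)=P(D^2>w)$ on $[0,1)$, which proves (8). Finally, the Taylor coefficients at $w=0$ of the expectation in (8) give all the moments of the bounded variable $1-\rho_n$, and hence its law. ■

The first equality in (12) extends the relation of Cacoullos (1965) between the $t$ and $F$ distributions, which is the case $\mathbf A=\mathbf I_p$. The formula for the expected squared determinant is classical (van der Vaart 1965). It becomes applicable here because a pair of normal vectors with dispersion $\mathbf S^{-1}$ produces exactly the first power of $|\mathbf S|$ in (9).

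### 3.2 Mean and variance

**Theorem 2** *Under model (1), for $n\ge p\ge2$,*

$$E(\rho_n)=\frac1p+\frac{p-1}{p}\,E[\kappa(Y)],\qquad Y\sim \mathrm{Beta}(p,n-p+1).\tag{15}$$

*Moreover, with all the functions evaluated at $Y$,*

$$E[\rho_n(1-\rho_n)]=\frac{p-1}{p(p+2)}\,E\Big[(p-2)\kappa(1-\kappa)+1-\kappa+\frac{3\kappa_2+\kappa_3}{2}-\frac{\kappa_2^2}{\kappa}\Big].\tag{16}$$

**Proof.** At $\delta=0$, (6) gives $m_1=m_2=\psi'(r)$ and $m_l=\psi(r)/r$ for $l\ge3$. With $y=\psi(r)$,

$$q(r,0)\,dr=\kappa(y)\,c_{n,p}\,y^{p-1}(1-y)^{n-p}\,dy,$$

so $h(0)=E[\kappa(Y)]\le1$.

Since $|S_-|\le S_+$, for $|\delta|\le1/2$ the $k$th derivative in $\delta$ of (9) is bounded in absolute value by $E[|\mathbf S|(rS_+)^ke^{-rS_+/2}]$, and hence by a constant times $J(r/4,0)$. By (10) and $h(0)<\infty$, this bound is integrable against $r^{p-1}dr$. Thus $h$ is smooth near zero and can be differentiated under the integral sign.

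Using $E(C)=0$ and $E(C^2)=1/2$ in (6), one has, up to terms $o(\delta^2)$,

$$\frac{m_1m_2}{\psi'(r)^2}=1+\frac{\delta^2}{4}\Big(\frac{2\kappa_3}{\kappa}-\frac{\kappa_2^2}{\kappa^2}\Big),\qquad \frac{1-\psi_\delta(r)}{1-y}=1+\frac{\delta^2}4\,\frac{y\kappa_2}{1-y},$$

$$\frac{rm_l}{y}=1+\frac{\delta^2}{4}(2-2\kappa-\kappa_2),\qquad l\ge3 .$$

Therefore $h(\delta)=h(0)+h_1\delta^2+o(\delta^2)$, where

$$4h_1=E\Big[2\kappa_3-\frac{\kappa_2^2}{\kappa}+(p-2)\kappa(2-2\kappa-\kappa_2)+(n-p)\frac{Y}{1-Y}\,\kappa\kappa_2\Big].$$

The function $f=\kappa\kappa_2$ is bounded, and it tends to zero as $y\to1$ by dominated convergence in (3). Integration by parts gives $E[(n-p)Yf/(1-Y)]=E(pf+Yf')$. Also, by (4), $yf'=3\kappa_2-2\kappa\kappa_2-\kappa_2^2/\kappa-\kappa_3$. Hence

$$4h_1=E\big[2(p-2)\kappa(1-\kappa)+3\kappa_2+\kappa_3-2\kappa_2^2/\kappa\big].\tag{17}$$

Now put $s_k=E[(1-\rho_n)^k]$. The expectation in (8) is

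$$\Psi(w)=1+\frac p2s_1w+\frac{p(p+2)}8s_2w^2+\cdots .$$

Differentiating (8) gives $h(\sqrt w)=\Psi(w)-2(1-w)\Psi'(w)/(p-1)$ for small $w$. Comparing coefficients,

$$h(0)=1-\frac{p}{p-1}s_1,\qquad h_1=\frac{p}{2(p-1)}\,[(p+1)s_1-(p+2)s_2].$$

The first equation is (15). The second gives $(p+2)(s_1-s_2)=s_1+2(p-1)h_1/p$, which together with (15) and (17) is (16). ■

Since $Y$ is concentrated near $p/n$, theorem 2 suggests reading the graph of $\kappa$ as the learning curve of Fisher's direction. The next bound justifies this for large $p$, uniformly in the sample size and the radial function.

**Corollary 1** *For every spherical density and all $n>p\ge2$,*

$$E\{[\rho_n-\kappa(p/n)]^2\}\le13\,p^{-1/2}.$$

**Proof.** Put $\gamma=p/n$. By (15), $|E(\rho_n)-E[\kappa(Y)]|\le1/p$. By (4), the terms that follow $(p-2)\kappa(1-\kappa)$ in (16) add up to at least $-3$. Since $(p-1)(p-2)/[p(p+2)]\ge1-5/p$,

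$$E[\rho_n(1-\rho_n)]\ge E\{\kappa(Y)[1-\kappa(Y)]\}-5/p .$$

Any variable $Z$ in $[0,1]$ satisfies $Var(Z)=E(Z)[1-E(Z)]-E[Z(1-Z)]$. Hence $Var(\rho_n)\le Var[\kappa(Y)]+6/p$, and

$$E\{[\rho_n-\kappa(\gamma)]^2\}\le E\{[\kappa(Y)-\kappa(\gamma)]^2\}+8/p .$$

By (5),

$$[\kappa(Y)-\kappa(\gamma)]^2\le|\kappa^2(Y)-\kappa^2(\gamma)|\le\min\{1,4|\log(Y/\gamma)|\}\le5\,|Y/\gamma-1| .$$

Finally, $E(Y)=p/(n+1)$ and $Var(Y)\le p/(n+1)^2$, so

$$E[(Y/\gamma-1)^2]\le2/p .\tag{18}$$

The result follows from $5\sqrt{2/p}+8/p\le13p^{-1/2}$. ■

## 4. DEPENDENCE ON THE RADIAL FUNCTION

Formula (15) distinguishes sharply among the three families mentioned in section 1.

*i) The normal and its scale mixtures.* Let $\mathbf u=\tau^{1/2}\mathbf z$, where $\mathbf z$ is standard normal and $\tau>0$ is independent of $\mathbf z$. Then $T/\tau$ is standard exponential. With $H=r\tau/(1+r\tau)$, one has $\psi(r)=E(H)$ and $r\psi'(r)=E[H(1-H)]$. Thus, at $r=r(y)$,

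$$\kappa(y)=E[H(1-H)]/y=1-y-Var(H)/y .\tag{19}$$

For constant $\tau$, (15) returns the classical value $(n-p+2)/(n+1)$. Every other mixing law gives a strictly smaller expected efficiency, for each $n\ge p\ge2$.

*ii) The contaminated normal.* Let $\tau$ take the values 1 and $\sigma^2$ with probabilities $1-\varepsilon$ and $\varepsilon$. The corresponding values of $H$ satisfy $(1-\varepsilon)H_1+\varepsilon H_2=y$ and $H_1(1-H_2)=H_2(1-H_1)/\sigma^2$. As $\sigma\to\infty$, the pair $(H_1,H_2)$ therefore tends to $(0,y/\varepsilon)$ if $y\le\varepsilon$, and to $((y-\varepsilon)/(1-\varepsilon),1)$ otherwise. By (19), $\kappa$ converges boundedly to

$$\kappa_\infty(y)=1-\frac y\varepsilon\quad(y\le\varepsilon),\qquad \kappa_\infty(y)=\frac{(y-\varepsilon)(1-y)}{(1-\varepsilon)y}\quad(y\ge\varepsilon).$$

This function vanishes at $y=\varepsilon$, where the expected number of contaminated observations is about $p$. It satisfies

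$$\frac{1+\varepsilon-y-\varepsilon/y}{1-\varepsilon}\le\kappa_\infty(y)\le\Big|\frac y\varepsilon-1\Big| .$$

Take $p=100$ and $\varepsilon=.01$. For $n=999$, $E(Y)=.1$ and $E(1/Y)=999/99$. For $n=9999$, $E(Y)=\varepsilon$ and $Var(Y/\varepsilon)<.01$. Hence, for all sufficiently large $\sigma$,

$$E(\rho_{999})>.81,\qquad E(\rho_{9999})<.11 .$$

All moments are finite here and the consistency theorem applies. Even so, a tenfold increase of the sample removes most of the separation.

*iii) Student's $t$ and other heavy tails.* Say that $\mathbf u$ has *tail index* $\alpha$ if $P(T>t)$ is regularly varying at infinity with index $-\alpha/2$. For Student's $t_\nu$, $P(T>t)=(1+2t/\nu)^{-\nu/2}$, so $\alpha=\nu$.

**Corollary 2** *If $\mathbf u$ has tail index $0<\alpha\le2$, then $\kappa(0+)=\alpha/2$ and, for fixed $p\ge2$,*

$$\lim_{n\to\infty}E(\rho_n)=\frac\alpha2+\Big(1-\frac\alpha2\Big)\frac1p .\tag{20}$$

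**Proof.** One has $\psi(r)=r\int_0^\infty e^{-rt}P(T>t)\,dt$. By Karamata's theorems on integrals and Laplace transforms, $\psi$ is regularly varying at zero with index $\alpha/2$. Since $\psi'$ is monotone, the monotone density theorem gives $r\psi'(r)/\psi(r)\to\alpha/2$ (Bingham, Goldie and Teugels 1987, secs. 1.5 and 1.7). As $Y\to0$ in probability, (20) follows from (15). ■

A direction chosen uniformly at random has expected efficiency $1/p$. In the mean, therefore, Fisher's direction performs in the limit as if it were the optimal one with probability $\alpha/2$ and a random one otherwise. If instead $E(T)<\infty$, both $\psi'(r)$ and $\psi(r)/r$ tend to $E(T)$ as $r\to0$, so $\kappa(0+)=1$.

## 5. PROBABILITY OF ERROR WITH ESTIMATED CENTROIDS

Let $n_i$ be the size of group $i$, so that $n_i/n\to1/2$ in probability. LDA is well defined with probability tending to one in the settings below. Let $\overline{\mathbf u}_i$ be the mean error in group $i$, and put

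$$\mathbf Z=(\sqrt{n_1}\,\overline{\mathbf u}_1\mid\sqrt{n_2}\,\overline{\mathbf u}_2),\qquad \mathbf d_\pm=(n_1^{-1/2},\pm n_2^{-1/2})',\qquad \mathbf K=\mathbf Z'\mathbf A\mathbf Z .$$

Then $(n-2)\widehat{\boldsymbol\Sigma}=\mathbf S-\mathbf Z\mathbf Z'$. When the operator norm $\|\mathbf K\|$ is less than one, the inverse $\mathbf A_c$ of this matrix satisfies

$$\mathbf A_c=\mathbf A+\mathbf A\mathbf Z(\mathbf I_2-\mathbf K)^{-1}\mathbf Z'\mathbf A,\qquad \mathbf A\le\mathbf A_c\le\mathbf A/(1-\|\mathbf K\|).\tag{21}$$

The LDA direction is $\widehat{\mathbf a}=\mathbf A_c(\Delta\mathbf e+\mathbf Z\mathbf d_-)$. Put $\widehat c=\mathbf e'\widehat{\mathbf a}/\|\widehat{\mathbf a}\|$ and $\widehat b=\widehat{\mathbf a}'\mathbf Z\mathbf d_+/(2\|\widehat{\mathbf a}\|)$. Then $\widehat\rho_n=\widehat c^{\,2}$ and

$$L_n=\tfrac12F(-\Delta\widehat c/2+\widehat b)+\tfrac12F(-\Delta\widehat c/2-\widehat b).\tag{22}$$

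The joint law of $(\rho_n,\widehat c,\widehat b)$ does not depend on $\mathbf e$. In the proofs it is convenient to take $\mathbf e=\mathbf z/\|\mathbf z\|$, with $\mathbf z$ standard normal and independent of errors and labels. Appendix 7.2 shows that, for $k=1,2,4$,

$$n\,\mathbf Z'\mathbf A^k\mathbf Z=tr(\mathbf A^{k-1})\,\mathbf I_2+O_P\big([tr(\mathbf A^{2k-2})]^{1/2}\big).\tag{23}$$

It also shows that, for a p.d. matrix $\mathbf Q$ and a vector $\mathbf h$ jointly independent of $\mathbf z$,

$$\mathbf e'\mathbf h=O_P(\|\mathbf h\|/\sqrt p),\qquad \mathbf e'\mathbf Q\mathbf e=O_P(tr\,\mathbf Q/p),\qquad tr\,\mathbf Q/p=O_P(\mathbf e'\mathbf Q\mathbf e),\tag{24}$$

$$\|\mathbf h\|=O_P(\|\mathbf Q\mathbf e+\mathbf h\|)\qquad(p\ge3).\tag{25}$$

These bounds are uniform in the dimension and require no moments.

### 5.1 Fixed dimension

**Theorem 3** *Under a fixed model (1) with $p\ge2$ and $E\|\mathbf u\|<\infty$, as $n\to\infty$,*

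$$\widehat\rho_n-\rho_n\to0\qquad\text{and}\qquad L_n-F(-\Delta\sqrt{\rho_n}/2)\to0$$

*in probability. In particular, (15) holds for $\widehat\rho_n$ up to a term $o(1)$, and (20) holds for $\widehat\rho_n$ if the tail index is $1<\alpha\le2$.*

**Proof.** By (23) with $k=1$, $\mathbf K\to\mathbf 0$ in probability, so (21) gives $\|\mathbf A_c-\mathbf A\|=o_P(\|\mathbf A\|)$. By the law of large numbers, $\mathbf Z\mathbf d_\pm=\overline{\mathbf u}_1\pm\overline{\mathbf u}_2\to\mathbf 0$. Thus $\widehat b\to0$ and $\widehat{\mathbf a}=\Delta\mathbf A\mathbf e+o_P(\|\mathbf A\|)$. Since $p$ is fixed, (24) with $\mathbf Q=\mathbf A^2$ gives $\|\mathbf A\|=O_P(\|\mathbf A\mathbf e\|)$. Therefore $\widehat c-\sqrt{\rho_n}\to0$ in probability, and the two limits follow from (22) and the uniform continuity of $F$. For the last assertion, efficiencies are bounded, and $\alpha>1$ implies $E\|\mathbf u\|\le pE|u_1|<\infty$. ■

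### 5.2 Growing dimension

For scale mixtures of normals with a given mixing law, the functions $F$, $\psi$ and $\kappa$ are the same in every dimension. Define, for $0<\gamma<1$,

$$\rho^*(\gamma)=\Big[\frac1{\kappa(\gamma)}+\frac{4\gamma^2}{\Delta^2(1-\gamma)^2\,r(\gamma)}\Big]^{-1}.\tag{26}$$

**Theorem 4** *Suppose that in (1) $\mathbf u$ is a scale mixture of normals with a fixed but arbitrary mixing law on $(0,\infty)$, and that $\Delta>0$ is fixed. If $p\to\infty$ and $\limsup p/n<1$, then*

$$\widehat\rho_n-\rho^*(p/n)\to0\qquad\text{and}\qquad L_n-F\big(-\Delta\sqrt{\rho^*(p/n)}/2\big)\to0$$

*in probability.*

**Proof.** Put $\gamma=p/n$. It suffices to consider subsequences along which

$$\gamma\to\gamma_0\in[0,1),\qquad \kappa(\gamma)\to\kappa_0\in[0,1],\qquad \gamma^2/r(\gamma)\to\theta\in[0,\infty].$$

Limits of random quantities are in probability. By corollary 1, $\rho_n\to\kappa_0$, and by (23), $\mathbf K/\gamma\to\mathbf I_2$. If $\kappa_0=0$ or $\theta=\infty$, then $\rho^*(\gamma)\to0$. In these cases it is enough to prove $\widehat c\to0$: the symmetry and uniform continuity of $F$ then give $L_n\to1/2$ in (22), whatever the behavior of $\widehat b$.

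*Case $\kappa_0=0$.* Write $\widehat{\mathbf a}=\Delta\mathbf A_c\mathbf e+\mathbf h$, with $\mathbf h=\mathbf A_c\mathbf Z\mathbf d_-$. By (25) and the triangle inequality, both $\|\mathbf h\|$ and $\|\mathbf A_c\mathbf e\|$ are $O_P(\|\widehat{\mathbf a}\|)$. By (21), $tr\,\mathbf A^2\le tr\,\mathbf A_c^2$, so (24) gives $\|\mathbf A\mathbf e\|=O_P(\|\mathbf A_c\mathbf e\|)$. Using (21) again,

$$\mathbf e'\mathbf A_c\mathbf e=O_P(\mathbf e'\mathbf A\mathbf e)=O_P(\sqrt{\rho_n}\,\|\mathbf A\mathbf e\|)=o_P(\|\widehat{\mathbf a}\|).$$

Also $\mathbf e'\mathbf h=o_P(\|\widehat{\mathbf a}\|)$ by (24). Hence $\widehat c\to0$.

*Case $\kappa_0>0$.* Put $t_1=tr\,\mathbf A$ and $t_2=(tr\,\mathbf A^2)^{1/2}$. From $\mathbf e'\mathbf A^2\mathbf e=(\mathbf e'\mathbf A\mathbf e)^2/\rho_n$ and (24),

$$t_2=O_P(t_1/\sqrt p).\tag{27}$$

Given $\mathbf A$, the form $\mathbf z'\mathbf A\mathbf z$ has mean $t_1$ and variance $2t_2^2$. Since $\|\mathbf z\|^2/p\to1$, it follows that $p\,\mathbf e'\mathbf A\mathbf e/t_1\to1$. Appendix 7.3 shows that

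$$t_1/r(\gamma)\to1,\tag{28}$$

so $\gamma^2/t_1\to\theta$.

Put $\mathbf v=(p/t_1)\mathbf A\mathbf e$ and $\mathbf W=(n/t_1)^{1/2}\mathbf A\mathbf Z$. Then

$$\mathbf e'\mathbf v\to1,\qquad\|\mathbf v\|^2\to1/\kappa_0,\qquad\mathbf W'\mathbf W\to\mathbf I_2,\qquad\mathbf W'\mathbf e\to\mathbf 0,\qquad\mathbf W'\mathbf v\to\mathbf 0 .\tag{29}$$

The first limit has just been proved, and the second follows from (2). The third is (23) with $k=2$, combined with (27). The fourth then follows from (24). For the fifth, (23) with $k=4$ gives $\|\mathbf A^2\mathbf Z\|^2=O_P(t_2^3/n)$. By (24) and (27), therefore,

$$\mathbf W'\mathbf v=O_P\big(\sqrt p\,(t_2/t_1)^{3/2}\big)=O_P(p^{-1/4}).$$

By (21),

$$\frac p{t_1}\widehat{\mathbf a}=\Delta\mathbf v+\mathbf W\boldsymbol\beta,\qquad \boldsymbol\beta=(\mathbf I_2-\mathbf K)^{-1}\Big(\frac{\gamma}{\sqrt{t_1}}\sqrt n\,\mathbf d_-+\Delta\gamma\,\mathbf W'\mathbf e\Big),$$

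and $\sqrt n\,\mathbf d_\pm\to\sqrt2\,(1,\pm1)'$. If $\theta=\infty$, then $\|\boldsymbol\beta\|\to\infty$ and (29) gives $\widehat c\to0$. If $\theta<\infty$, then $\boldsymbol\beta\to\sqrt{2\theta}\,(1,-1)'/(1-\gamma_0)$, and (29) gives

$$\widehat c\to\Delta\Big[\frac{\Delta^2}{\kappa_0}+\frac{4\theta}{(1-\gamma_0)^2}\Big]^{-1/2}=\lim\sqrt{\rho^*(\gamma)} .$$

In this case, moreover,

$$\frac p{t_1}\widehat{\mathbf a}'\mathbf Z\mathbf d_+=\frac{\gamma}{\sqrt{t_1}}\big(\Delta\mathbf e'\mathbf W+\boldsymbol\beta'\mathbf K/\gamma\big)\sqrt n\,\mathbf d_+\to0,$$

because $(1,-1)'$ and $(1,1)'$ are orthogonal. Since $(p/t_1)\|\widehat{\mathbf a}\|$ has a positive limit, $\widehat b\to0$, and (22) completes the proof. ■

For standard normal errors, (26) is $(1-\gamma)\Delta^2/(\Delta^2+4\gamma)$, which gives the formula of Deev and Raudys (see Raudys and Young 2004). For fixed $\gamma>0$, (26) agrees with the replica equations of Adomaityte et al. (2023) for the unpenalized square loss. Theorem 4 proves the formula with no condition on the mixing law, and it also covers $p/n\to0$ at any rate.

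Consider Student's $t_\nu$ in the latter regime. Here $\gamma^2/r(\gamma)=\psi^2(r)/r$ is regularly varying at $r=0$ with index $\min(\nu,2)-1$. For $\nu=1$,

$$\psi(r)=r\int_0^\infty e^{-rt}(1+2t)^{-1/2}dt\sim(\pi r/2)^{1/2}.$$

Consequently, when $p\to\infty$ and $p/n\to0$, $L_n$ converges in probability to $F(-\Delta\sqrt{\rho_\infty}/2)$, where

$$\rho_\infty=\begin{cases}1,&\nu\ge2,\\ \nu/2,&1<\nu<2,\\ \Delta^2/(2\Delta^2+2\pi),&\nu=1,\\ 0,&0<\nu<1 .\end{cases}$$

The effect found in section 4 for the contaminated normal also persists with estimated centroids. As $\sigma\to\infty$, $\rho^*(\varepsilon)\le\kappa(\varepsilon)\to0$. For $\varepsilon<\gamma<1$, on the other hand, $r(\gamma)\to(\gamma-\varepsilon)/(1-\gamma)$, and $\rho^*(\gamma)$ has a positive limit. For large $\sigma$, the limiting error of LDA thus returns to nearly $1/2$ at $n=p/\varepsilon$.

## 6. FINAL COMMENTS

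Consistency treats alike all the radial functions with finite second moments. The results above show how they differ at a given sample size. With known centroids, the expected efficiency depends on $g(.)$ only through the curve $\kappa$, and $n$ selects the part of this curve that is averaged. The value $\kappa(0+)$, when it exists, determines the large sample limit. A dip of $\kappa$ away from the origin can make a larger sample worse than a smaller one.

Theorems 1 and 2 involve only the errors $\mathbf u_j$. They therefore apply, for any number of groups and any priors, to the direction that separates each pair of distinct known centroids.

Some limitations should be noted. The law in theorem 1 is given by a transform and not by a density. For estimated centroids the results are asymptotic, and in growing dimension they are restricted to scale mixtures of normals. The joint efficiency of several canonical coordinates, as used in reduced rank LDA, is not covered.

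## 7. APPENDIX

### 7.1 Proof of (6)

The polar angle of $(u_1,u_2)$ is uniform and independent of $(T,u_3,\dots,u_p)$. Taking $C$ as the cosine of twice this angle,

$$u_1^2=T(1+C),\qquad u_2^2=T(1-C),\qquad T_\delta=T(1+\delta C).$$

Conditioning on $C$ and using $\psi'(r)=E(Te^{-rT})$ gives the formulas for $\psi_\delta$, $m_1$ and $m_2$.

For $l\ge3$ it suffices to prove that $E(u_3^2e^{-rT})=\psi(r)/r$. Given $u_1^2+u_2^2+u_3^2=b^2$, the vector $(u_1,u_2,u_3)$ is uniform on a sphere. Hence $|u_3|$ is uniform on $(0,b)$ and $T=(b^2-u_3^2)/2$. Thus

$$E[(1+ru_3^2)e^{-rT}\mid b]=\frac1b\int_0^b\frac{d}{dx}\Big[x\,e^{-r(b^2-x^2)/2}\Big]dx=1,$$

and taking expectations gives the claim. ■

### 7.2 Bounds for quadratic forms

*Proof of (23).* Condition on the labels, with $n_1,n_2\ge n/3$; this event has probability tending to one. Let $\mathbf U$ be the $n\times p$ matrix of errors. Then $\mathbf Z=\mathbf U'\mathbf G$, where the $i$th column of $\mathbf G$ is the indicator of group $i$ divided by $\sqrt{n_i}$. With $\mathbf M=\mathbf U\mathbf A^k\mathbf U'$,

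$$\mathbf Z'\mathbf A^k\mathbf Z=\mathbf G'\mathbf M\mathbf G,\qquad tr\,\mathbf M=tr\,\mathbf A^{k-1},\qquad tr\,\mathbf M^2=tr\,\mathbf A^{2k-2}.$$

Permuting the rows of $\mathbf U$ and changing their signs preserves both $\mathbf S$ and the law of $\mathbf U$. It is then enough to fix $\mathbf M$ and study

$$\sum_{j,l}a_jb_l\,\epsilon_j\epsilon_l\,M_{\pi(j)\pi(l)},$$

where $\mathbf a,\mathbf b$ are columns of $\mathbf G$, the $\epsilon_j$ are independent symmetric signs, and $\pi$ is an independent uniform permutation.

Since $|a_j|,|b_j|\le\sqrt{3/n}$, the sum over $j\ne l$ has mean zero and variance at most $18\,tr(\mathbf M^2)/n^2$. The sum over $j=l$ vanishes if $\mathbf a\neq\mathbf b$. Otherwise it is the mean of a sample of size $n_i$ drawn without replacement from the diagonal of $\mathbf M$. It then has expectation $tr(\mathbf M)/n$ and variance at most $3\,tr(\mathbf M^2)/n^2$. Chebyshev's inequality gives (23). ■

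*Proof of (24) and (25).* Condition on $\mathbf Q$ and $\mathbf h$. The first two bounds in (24) follow from $E(\mathbf e\mathbf e')=\mathbf I_p/p$ and Markov's inequality. For the third, let $\lambda_j$ be the eigenvalues of $\mathbf Q/tr\,\mathbf Q$. For $\eta>0$, the exponential Markov inequality gives

$$P(\mathbf z'\mathbf Q\mathbf z\le\eta\,tr\,\mathbf Q)\le\exp(1)\prod_j(1+2\lambda_j/\eta)^{-1/2}\le3(1+2/\eta)^{-1/2},$$

while $\|\mathbf z\|^2=O_P(p)$.

For (25), let $\mathbf h\ne\mathbf 0$ and $\xi=\mathbf h'\mathbf Q\mathbf e/\|\mathbf h\|^2$. Then $\|\mathbf Q\mathbf e+\mathbf h\|\ge\|\mathbf h\|\,|1+\xi|$. For $p\ge3$, $\xi$ has a symmetric density that is nonincreasing on $(0,\infty)$, and is hence at most $1/(2|x|)$ at $x$. Therefore $P(|1+\xi|\le\eta)\le\eta/(1-\eta)$ for $0<\eta<1$. ■

### 7.3 Proof of (28)

Let $R$ and $D$ be as in the proof of theorem 1, and recall that $\rho_n\to\kappa_0>0$. Given $\mathbf A$, $R$ has mean $t_1$ and variance $t_2^2$, so $R/t_1\to1$ by (27). Since $P(D^2>w)=\Lambda(w)$, (14) gives, for each $M>0$,

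$$P(D^2>M/p)\to\exp(-M\kappa_0/2).\tag{30}$$

Next, bound the density (11), with $\delta=\sqrt w$. The arithmetic–geometric mean inequality gives

$$\psi_\delta'(r)=\tfrac12[(1+\delta)m_1+(1-\delta)m_2]\ge[(1-w)m_1m_2]^{1/2},$$

and concavity gives $r\psi_\delta'(r)\le\psi_\delta(r)$. An increasing and a decreasing function of $C$ have nonpositive covariance, so by (6), for $l\ge3$,

$$rm_l\le\psi_\delta(r)\,E[(1+\delta C)^{-1}]=\psi_\delta(r)(1-w)^{-1/2}.$$

Hence (11) is at most

$$\frac{p-1}{2}(1-w)^{-3/2}\,c_{n,p}\,\psi_\delta(r)^{p-1}[1-\psi_\delta(r)]^{n-p}\,\psi_\delta'(r).$$

Substituting $y=\psi_\delta(r)$, for $p$ large enough and every Borel set $B$,

$$P[\psi_D(R)\in B,\ D^2\le M/p]\le M\,P(Y\in B).$$

Together with (18) and (30), and letting $M\to\infty$ after $p\to\infty$, this shows that $\psi_D(R)/\gamma\to1$ in probability.

By (6) and the monotonicity of $\psi$, $\psi_D(R)=\psi(\widetilde R)$ for some $\widetilde R$ with $|\widetilde R/R-1|\le D$, and $D\to0$ by (30). By (5), with probability tending to one, $\kappa\ge\kappa_0/2$ on the interval between $\gamma$ and $\psi(\widetilde R)$. Since $d\log r(y)/d\log y=1/\kappa(y)$, on that event

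$$|\log[\widetilde R/r(\gamma)]|\le(2/\kappa_0)\,|\log[\psi(\widetilde R)/\gamma]|\to0 .$$

Thus $t_1/R$, $R/\widetilde R$ and $\widetilde R/r(\gamma)$ all tend to one, which proves (28). ■

## REFERENCES

[1] Adomaityte, U., Sicuro, G. and Vivo, P. (2023). Classification of Heavy-tailed Features in High Dimensions: a Superstatistical Approach. arXiv:2304.02912.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge: Cambridge University Press.

[3] Cacoullos, T. (1965). A Relation between t and F-Distributions. *Journal of the American Statistical Association*, **60**, 528-531.

[4] El Karoui, N. (2013). On the Realized Risk of High-Dimensional Markowitz Portfolios. *SIAM Journal on Financial Mathematics*, **4**, 737-783.

[5] El Karoui, N. and Kösters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

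[6] Fisher, R. A. (1936). The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, **7**, 179-188.

[7] Fonseca, X. (2026). The Decision Geometry of Covariance Estimation for the Global Minimum-Variance Portfolio under Heavy Tails. arXiv:2606.27462.

[8] Kan, R. and Lassance, N. (2025). Optimal Portfolio Choice with Fat Tails and Parameter Uncertainty. *Journal of Financial and Quantitative Analysis*.

[9] Kanter, M. and Steiger, W. L. (1974). Regression and autoregression with infinite variance. *Advances in Applied Probability*, **6**, 768-783.

[10] Khatri, C. G. and Rao, C. R. (1987). Effects of estimated noise covariance matrix in optimal signal detection. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **35**, 671-679.

[11] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* New York: John Wiley.

[12] Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *Journal of Multivariate Analysis*, **89**, 1-35.

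[13] Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid Convergence Rate in Adaptive Arrays. *IEEE Transactions on Aerospace and Electronic Systems*, **10**, 853-863.

[14] Richmond, C. D. (1996). PDF's, confidence regions, and relevant statistics for a class of sample covariance-based array processors. *IEEE Transactions on Signal Processing*, **44**, 1779-1793.

[15] van der Vaart, H. R. (1965). A Note on Wilks' Internal Scatter. *The Annals of Mathematical Statistics*, **36**, 1308-1312.

[16] Velilla, S. and Hernández, A. (2002). On the Consistency and Robustness Properties of Linear Discriminant Analysis. Working Paper 02-35, Statistics and Econometrics Series 06, Universidad Carlos III de Madrid.

[17] Wakaki, H. (1994). Discriminant analysis under elliptical populations. *Hiroshima Mathematical Journal*, **24**, 257-298.
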